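# Limits of marginal consistency for incompatible discrete conditional distributions

Claude

*Autonomous unpublished manuscript*

**Abstract** Given $d$ strictly positive full conditionals on a finite product space, a systematic pseudo-Gibbs sampler produces $d$ joint distributions, one for each conditional. Kuo and Wang showed that these share all univariate marginals and a circular pattern of higher ones. We ask which patterns can be guaranteed, for every model, by any method of choosing the $d$ distributions. In the worst case, at least $|S|$ distinct marginals remain on every set $S$ of variables. We classify the guaranteed patterns that attain this bound. Each determines a unique choice of distributions, which is a limit of pseudo-Gibbs samplers with Markov scans. In one such pattern, $d-|S|+1$ of the distributions agree on every $S$, which is optimal. For general patterns there is no effective criterion. When $d$ is part of the input and the numbers of categories are unrestricted, it is undecidable whether a given list of bivariate agreements can be guaranteed together with univariate consistency.

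**Keywords** Incompatibility · Marginal consistency · Markov scan · Pseudo-Gibbs sampler · Recursive tree process · Undecidability

## 1 Introduction

Dependency networks (Heckerman et al. 2000) and fully conditional specification in multiple imputation (van Buuren et al. 2006) model each variable separately, given all the others. The resulting conditionals seldom belong to one joint distribution. One may then keep $d$ joint distributions, the $j$th having the $j$th conditional, and ask them to agree as far as possible. Kuo and Wang (2019) showed that the pseudo-Gibbs sampler (PGS) supplies such a family. The stationary distributions of $d$ circularly related scan orders share the marginals on complementary arcs of the scan (their Theorem 5), and hence all univariate marginals (their Proposition 3). Kuo and Wang also found a balance of parameters between a model and its stationary distributions (their Theorem 6), and described the resulting commonality as maximal. Takabatake and Akaho (2026) develop the projection geometry of PGS and bound the error of the random scan. These results concern the output of particular samplers. They leave open how much agreement is possible at all.

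The corresponding question for specified marginals has a classical answer. Consistent marginals on a family of sets always extend to a joint distribution exactly when the family is acyclic (Vorob'ev 1962). Negative results are known for other questions. Implication is undecidable for functional and inclusion dependencies (Chandra and Vardi 1985) and for conditional independence (Li 2023); see Hirvonen (2023) for functional dependencies combined with marginal identities. Emerson (2026) proves that compatibility of two given conditionals encoded by circuits is PSPACE-complete. Our question is instead whether a list of marginal identities is solvable for *every* conditional model.

We first prove a lower bound that applies to all methods (Theorem 1). It shows that the circular pattern of Kuo and Wang cannot be enlarged. It is not the only extremal pattern, however. We classify all patterns that meet the bound (Theorem 2) and show that each is attained, uniquely, by a limit of pseudo-Gibbs samplers (Theorem 3). A nested pattern makes the largest possible number of distributions agree on every marginal simultaneously (Corollary 1). Our main result is that the general question is undecidable, even when only bivariate agreements are added to univariate consistency (Theorem 4). Consequently, no computable function of $d$ bounds the number of categories needed in a counterexample (Corollary 2).

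## 2 Selections and the three-dimensional case

Let $d\ge2$, let $[d]=\{1,\dots,d\}$, and let $x_j$ take values in a finite set $\Omega_j$ of size $n_j\ge 2$. A *model* is a family of strictly positive full conditional pdfs $f_j(x_j\mid x_{-j})$, $j\in[d]$. We write $\delta$ for the smallest value taken by any $f_j$. For a joint pdf $p$, let $p_S$ be its $x_S$-marginal, with $p_\varnothing=1$. Put $pT_j=p_{-j}f_j$ and $\mathcal C_j=\{p:pT_j=p\}$. For $j\notin S$,

$$
(pT_j)_S=p_S,\qquad\text{and}\qquad p_{S\cup\{j\}}\ge\delta\,p_S\quad\text{if }p\in\mathcal C_j. \tag{1}
$$

A *selection* is a tuple $(p^1,\dots,p^d)\in\mathcal C_1\times\cdots\times\mathcal C_d$. A *pattern* is a list of triples $(i,j,S)$ with $i,j\in[d]$ and $\varnothing\ne S\subseteq[d]$. A selection *realizes* the pattern if $p^i_S=p^j_S$ for every listed triple. The pattern is *guaranteed* if every model with $d$ variables, whatever its finite supports, has a selection that realizes it. We allow zero cells in a selection. Our theorems also hold if zeros are forbidden, because the selections constructed in their proofs are strictly positive.

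For the scan $x_1\to\cdots\to x_d\to x_1\to\cdots$, let $p^k$ be the stationary pdf just after $x_k$ is updated. Theorem 5 of Kuo and Wang (2019) states that, for $j<k$, the pdfs $p^j$ and $p^k$ have the same marginal on $\{j+1,\dots,k\}$ and on its complement. Thus this *circular pattern* is guaranteed.

Other patterns appear already for $d=3$. Hold $x_3$ fixed and run the two-variable PGS on $(x_1,x_2)$. Let $\pi^1(\cdot\mid x_3)$ and $\pi^2(\cdot\mid x_3)$ be its stationary pdfs after updating $x_1$ and $x_2$, respectively. Let $r$ be a stationary pdf of the chain on $\Omega_3$ that draws $(x_1,x_2)$ from $\pi^1(\cdot\mid x_3)$ and then redraws $x_3$ from $f_3$. Set

$$
p^1=r\pi^1,\qquad p^2=r\pi^2,\qquad p^3=p^1T_3 .
$$

All three pdfs have the same univariate marginals, and

$$
p^1_{13}=p^2_{13},\qquad p^1_{23}=p^2_{23},\qquad p^1_{12}=p^3_{12}.
$$

Here $p^1$ and $p^2$ share two bivariate marginals, whereas each pair in the circular pattern shares one. The next section finds all patterns of this kind.

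## 3 The $d$-dimensional balanced patterns

Given a pattern, let $\equiv_S$ be the equivalence relation on $[d]$ generated by the pairs $(i,j)$ for which some $(i,j,S')$ with $S'\supseteq S$ is listed. We identify patterns that have the same relations. The following theorem limits the agreement that any method can guarantee.

**Theorem 1** *For every $d$ and $0<\eta<1/2$, there is a model with $n_j=2^{d-1}$ such that, in every selection, $p^i_{\{i,j\}}$ and $p^j_{\{i,j\}}$ are at total variation distance at least $1-2\eta$ for all $i\ne j$. In this model every selection has at least $|S|$ distinct $x_S$-marginals for every $S$. Hence, in a guaranteed pattern, each class of $\equiv_S$ contains at most one element of $S$.*

*Proof* Let $x_j=(x_{j,i}:i\ne j)$ be a vector of bits. Under $f_j$ the bits are drawn independently, and $x_{j,i}$ equals $x_{i,j}$ with probability $1-\eta$ if $j<i$ and with probability $\eta$ if $j>i$. For $i<j$, the event $x_{i,j}=x_{j,i}$ has probability $1-\eta$ under every member of $\mathcal C_i$ and $\eta$ under every member of $\mathcal C_j$. Therefore the marginals $p^j_S$, $j\in S$, are distinct. □

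Call a pattern *balanced* if, for every nonempty $S$, each class of $\equiv_S$ contains exactly one element of $S$. By Theorem 1, no further agreement can be added to a balanced pattern and still be guaranteed.

The name refers to the parameter count of Kuo and Wang. An $x_S$-marginal has $\prod_{i\in S}(n_i-1)$ parameters beyond those of its proper marginals. If $\equiv_S$ has $c(S)$ classes, the $d$-tuples of pdfs obeying the pattern therefore have $\sum_S c(S)\prod_{i\in S}(n_i-1)$ parameters. For a guaranteed pattern this number is at least

$$
\sum_{S}|S|\prod_{i\in S}(n_i-1)=\sum_{j=1}^d(n_j-1)\prod_{i\ne j}n_i ,
$$

which is the number of parameters of the model. Equality holds exactly when the pattern is balanced.

Consider linear orders $\prec_1,\dots,\prec_d$ on $[d]$. The *tail of $\prec_k$ from $j$* consists of $j$ and the elements after it. Call the system of orders *coherent* if, for all $j$ and $k$, the first element of $\prec_k$ is $k$, and $\prec_k$ agrees with $\prec_j$ on the tail of $\prec_k$ from $j$. Let $o(S,k)$ denote the first element of $S$ under $\prec_k$.

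**Theorem 2** *The rule*

$$
i\equiv_S j\iff o(S,i)=o(S,j)
$$

*is a bijection from coherent systems of orders to balanced patterns.*

*Proof* Suppose the system is coherent. The set $S$ lies in the tail of $\prec_k$ from $o(S,k)$, so

$$
o(S',k)=o(S',o(S,k))\qquad(\varnothing\ne S'\subseteq S). \tag{2}
$$

Hence $i\equiv_S j$ implies $i\equiv_{S'}j$, and these relations are those of a pattern. The pattern is balanced because $o(S,j)=j$ for $j\in S$. Its relations on two-element sets determine the orders.

Conversely, take a balanced pattern, and define $o(S,k)$ to be the element of $S$ in the $\equiv_S$-class of $k$. Then (2) holds, because $\equiv_S$ implies $\equiv_{S'}$. Fix $k$, and define

$$
S_1=[d],\qquad k_t=o(S_t,k),\qquad S_{t+1}=S_t\setminus\{k_t\}.
$$

Let $\prec_k$ list $k_1=k,k_2,\dots,k_d$. If $k_t$ is the first element of $S$ in this list, then $S\subseteq S_t$, and (2) gives $o(S,k)=o(S,k_t)=k_t$. So $o(\cdot,k)$ picks the first element under $\prec_k$, for every $k$. Finally, (2) gives $o(S,k)=o(S,k_t)$ for every two-element set $S\subseteq S_t$, which is coherence. □

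The second half of this proof uses the standard argument that a consistent choice function comes from an ordering (Sen 1971). We next show that every balanced pattern can be attained. The scan has separated time scales, as in the hierarchies of Freidlin and Wentzell (1984).

**Theorem 3** *Every balanced pattern is guaranteed. In each model, the selection $(p^1,\dots,p^d)$ that realizes it is unique, and all its entries are at least $\delta^d$.*

*Moreover, for $0<\varepsilon<1$ there is a Markov scan, independent of the model, with the following property. If $\tilde p^k$ is the stationary pdf of the PGS given that $x_k$ has just been updated, then*

$$
\|\tilde p^k_S-\tilde p^{\,o(S,k)}_S\|_{\rm TV}\le\varepsilon\quad\text{for all }k\text{ and }S, \tag{3}
$$

*and $\tilde p^k\to p^k$ as $\varepsilon\to0$.*

*Proof* Let $\prec_k$ list $k_1=k,k_2,\dots,k_d$. Define an irreducible stochastic matrix $Q$ by $Q(k,k)=0$ and

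$$
Q(k,k_t)=\frac{\varepsilon^t}{\varepsilon^2+\cdots+\varepsilon^d},\qquad 2\le t\le d .
$$

Let the index of the updated variable follow the time reversal of $Q$. In a stationary regime of the index and the state, the preceding index is $j$ with probability $Q(k,j)$, given that the present index is $k$. Thus

$$
\tilde p^k=\sum_jQ(k,j)\,\tilde p^jT_k\in\mathcal C_k .
$$

By (1), $\tilde p^k_S=\sum_jQ(k,j)\tilde p^j_S$ whenever $k\notin S$. Iterating gives

$$
\tilde p^k_S=\sum_{s\in S}H(k,s)\,\tilde p^s_S, \tag{4}
$$

where $H(k,s)$ is the probability that the $Q$-chain started at $k$ first enters $S$ at $s$.

Fix $k\notin S$, and put $s=o(S,k)$ and $W=\{j\notin S:o(S,j)=s\}$. If $j\in W$ and $i\prec_j s$, then $i\notin S$, and $S$ lies in the tail of $\prec_j$ from $i$. Coherence gives $i\in W$. A step from $j\in W$ therefore stays in $W\cup\{s\}$ unless it goes to an element after $s$ in $\prec_j$. Such a step has probability at most $Q(j,s)\,\varepsilon/(1-\varepsilon)$.

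Let $\theta$ be the probability that the chain started at $k$ first leaves $W$ by a step to $s$. Summing the preceding bound over the visits to $W$ before exit gives $1-\theta\le\theta\varepsilon/(1-\varepsilon)$. Hence $H(k,s)\ge\theta\ge1-\varepsilon$, and (4) gives (3). For $k\in S$, (3) is trivial. By compactness, $(\tilde p^k)$ has limit points as $\varepsilon\to0$, and each is a selection that realizes the pattern.

Now let $(p^k)$ be any realizing selection, and put $S_t=\{k_t,\dots,k_d\}$. Since $k\equiv_{S_t}k_t$, (1) gives

$$
p^k_{S_t}=p^{k_t}_{S_t}\ge\delta\,p^{k_t}_{S_{t+1}}=\delta\,p^k_{S_{t+1}} .
$$

Thus $p^k\ge\delta^d$. Apart from nonnegativity, all conditions on a realizing selection are affine equations. If there were two realizing selections, the line through them would contain a realizing selection with a zero entry, which is impossible. Uniqueness follows, and so does the convergence of $\tilde p^k$. □

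**Corollary 1** *Every model has a selection such that $p^k_S=p^{\min S}_S$ for every nonempty $S$ and every $k\notin S$. Thus $d-|S|+1$ of its members agree on $x_S$, for all $S$ simultaneously. In the model of Theorem 1, no selection has more members agreeing on any nonempty $S$.*

*Proof* Let $\prec_k$ list $k$ first and the other indices in increasing order. This system is coherent, so Theorem 3 applies. For the upper bound, a group of members agreeing on $x_S$ contains at most one $p^j$ with $j\in S$. □

*Example 1* The circular pattern is balanced, with $\prec_k$ listing $k,k-1,k-2,\dots$ modulo $d$. For $d=3$, coherence only requires that $k$ be first in $\prec_k$. So there are eight balanced patterns, of which two are circular. For even $d$, the circular pattern requires $p^{d/2}$ and $p^d$ to share fewer than half of the $\binom d2$ bivariate marginals. In the nested pattern of Corollary 1, any two members share all but at most $2d-3$ of them.

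## 4 The bivariate patterns

One might hope that the necessary condition in Theorem 1 is sufficient, or that every guaranteed pattern is contained in a balanced one. Neither is true.

*Example 2* Let $d=4$. The pattern

$$
(4,1,\{1,2\}),\quad(4,2,\{2,3\}),\quad(4,3,\{1,3\})
$$

satisfies the condition of Theorem 1. Take binary variables, and let $f_1,f_2,f_3$ enforce $x_1=x_2$, $x_2=x_3$ and $x_3\ne x_1$, respectively, with probability $3/4$. Under $p^4$ each of the three events would have probability $3/4$, although at most two can occur together. So the pattern is not guaranteed.

Now replace the last triple by $(1,3,\{2,3\})$. The new pattern is guaranteed: take any positive $p^2\in\mathcal C_2$, and set $p^3=p^2T_3$, $p^1=p^3T_1$ and $p^4=f_4\,p^1_{12}\,p^2_{23}/p^2_2$. A balanced pattern containing it would have $1\prec_42\prec_43$ and $3\prec_12$, contrary to coherence.

Call a pattern *bivariate* if it lists every univariate triple $(i,j,\{v\})$ and all its other triples have $|S|=2$. We shall show that no algorithm recognizes the guaranteed bivariate patterns.

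A conditional can make its variable store copies of other variables. Two variables then behave like two stacks, and shared bivariate marginals carry information between configurations of a two-stack machine. Representing computations by equations between paths in trees is an idea from the undecidability of semi-unification (Kfoury et al. 1993). The main difficulty here is the converse direction: when the machine does not halt, a realizing selection must be constructed for every model.

We start from the halting problem, in the arithmetic form of Conway (1972). An *iteration* consists of a modulus $M$, integers $0\le\beta_i<\alpha_i$ for $0\le i<M$, a positive integer $N_0$, and a residue $h$. Define

$$
N_t=Ml_t+i_t\quad(0\le i_t<M),\qquad N_{t+1}=\alpha_{i_t}l_t+\beta_{i_t}.
$$

The iteration *halts* if $i_t=h$ for some $t$. The sequence is defined for all $t$ in either case.

**Lemma 1** *No algorithm decides whether an iteration halts.*

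*Proof* It is undecidable whether a two-counter machine started with empty counters halts (Minsky 1967). We may assume that the machine empties both counters before entering its unique halting state. Give its states $q$ distinct primes $s_q>3$, and put $M=6\prod_qs_q$. Encode state $q$ with counter values $c,c'$ by $2^c3^{c'}s_q$.

A step multiplies the code by a positive rational $r_i$ that depends only on the residue $i$ of the code modulo $M$. The denominator of $r_i$ divides both $i$ and $M$. Put $r_i=1$ for all other residues. Take $\alpha_i=r_iM$ and $\beta_i=r_ii$, let $N_0$ be the initial code, and let $h$ be the prime of the halting state. □

We run an iteration on two stacks, with alphabet $\Gamma=\{u,\#,c_0,\dots,c_{M-1}\}$ and states $A,B_0,\dots,B_{M-1}$. A *configuration* is a triple $(q;L;R)$, where $q$ is a state, $L\in\Gamma^*y$ and $R\in\Gamma^*z$. Here $y$ and $z$ are bottom symbols, and the top of each stack is written first. A rule $(q;\lambda;\rho)\leftrightarrow(q';\lambda';\rho')$ makes $(q;\lambda L;\rho R)$ adjacent to $(q';\lambda'L;\rho'R)$ for all $L$ and $R$. With $\varnothing$ denoting the empty word and $0\le i<M$, the rules are

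$$
\begin{aligned}
&\text{(R1)}& (A;u^M;\varnothing)&\leftrightarrow(A;\varnothing;u),\\
&\text{(R2)}& (A;u^i\#;\varnothing)&\leftrightarrow(B_i;u^{\beta_i}\#\#;\varnothing),\\
&\text{(R3)}& (B_i;\varnothing;u)&\leftrightarrow(B_i;u^{\alpha_i};\varnothing),\\
&\text{(R4)}& (B_i;\varnothing;\#)&\leftrightarrow(A;\varnothing;\#c_i).
\end{aligned}
$$

Let $K$ be the connected component of the initial configuration $(A;u^{N_0}\#y;\#z)$. The letters $c_i$ record the history and make the computation reversible, as in Bennett (1973). The next lemma also shows that each stack alone identifies the time.

**Lemma 2** *The state $B_h$ occurs in $K$ if and only if the iteration halts. Two distinct configurations of $K$ with the same state have different left stacks and different right stacks.*

*Proof* Put $V_0=z$ and $V_{t+1}=c_{i_t}V_t$. We claim that $K$ consists of the configurations

$$
(A;\;u^{N_t-Ml}\#^{t+1}y;\;u^l\#V_t),\qquad
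(B_{i_t};\;u^{N_{t+1}-\alpha_{i_t}l}\#^{t+2}y;\;u^l\#V_t),
$$

for $t\ge0$ and $0\le l\le l_t$. Read the rules from left to right. Then (R1) raises $l$ from $0$ to $l_t$, (R2) passes to state $B_{i_t}$, (R3) lowers $l$ to $0$, and (R4) starts round $t+1$. So the listed configurations form a path beginning at the initial configuration.

No other edge meets this path. In state $A$, (R1) applies forward exactly when $l<l_t$ and backward exactly when $l>0$. Rule (R2) applies only when $l=l_t$ and $i=i_t$. Rule (R4) applies backward only when $l=0$, $t\ge1$ and $i=i_{t-1}$.

In state $B_i$, with $i=i_t$, the left stack starts with exactly $\beta_i+\alpha_i(l_t-l)$ letters $u$. Since $\beta_i<\alpha_i$, (R3) applies backward exactly when $l<l_t$, and (R2) applies backward exactly when $l=l_t$. Forward, (R3) applies exactly when $l>0$, and (R4) exactly when $l=0$. This proves the claim.

Given the state, either stack determines both $t$ and $l$. Both assertions follow. □

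We now break the rules into steps that involve three variables each. Introduce one *main variable* for each index in $\Gamma\cup\{a,b,y,z\}$, where $a$ and $b$ are new symbols, and put $U=\Gamma\cup\{a,b\}$. A *path from $v$* is a finite sequence of variable indices that starts with $v$, has no two equal neighbors, and has all entries except possibly the last in $U$. Encode the stacks $\gamma_1\cdots\gamma_ry$ and $\gamma_1\cdots\gamma_rz$ by the paths

$$
a\gamma_1a\gamma_2\cdots a\gamma_r\,ay\qquad\text{and}\qquad b\gamma_1b\gamma_2\cdots b\gamma_r\,bz .
$$

We use a finite directed graph whose vertices are called *ports* and whose edges are called *links*. Each port has a *type* $(v,w)$, a pair of distinct main indices. An *item* at that port is a pair $(L,R)$, where $L$ is a path from $v$ ending in $y$ and $R$ is a path from $w$ ending in $z$. A set of items is a *matching* if no two of them have the same $L$ or the same $R$.

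A *left link* goes from a port of type $(v,w)$ to one of type $(v',w)$, where $v\in U$ and $v,v',w$ are distinct. It *joins* each item $(L,R)$ at the second port to the item $(vL,R)$ at the first. A *right link* goes from type $(v,w)$ to type $(v,w')$ and is defined symmetrically.

**Lemma 3** *From an iteration one can compute a graph with two distinguished ports, $s$ of type $(y,z)$ and $\omega$ of type $(a,b)$, such that exactly one link meets $s$ and at least one link meets every port. There are matchings $J(q)$ of items at the ports $q$ with the following properties.*

1. *$J(s)=\{(y,z)\}$.*
2. *For a left link from $q$, of type $(v,w)$, to $q'$, the set $J(q')$ consists of the items $(L,R)$ at $q'$ with $(vL,R)\in J(q)$. The symmetric statement holds for right links.*
3. *$J(\omega)\ne\varnothing$ if and only if the iteration halts. Every item of $J(\omega)$ is connected to the item at $s$ by finitely many joins.*

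*Proof* Create a port of type $(a,b)$ for each state, and let $\omega$ be the port of $B_h$. Two links with types $(a,b)\to(\gamma,b)\to(a,b)$ remove the letter $\gamma$ from the left stack. Two links with types $(a,b)\to(a,\gamma)\to(a,b)$ remove it from the right stack.

For each rule $(q;\lambda;\rho)\leftrightarrow(q';\lambda';\rho')$, create a new port of type $(a,b)$ and two chains of links ending there. The first starts at $q$ and removes $\lambda$ and $\rho$. The second starts at $q'$ and removes $\lambda'$ and $\rho'$. Add one more chain from $A$ that removes $u^{N_0}\#$ on the left and $\#$ on the right, and then continues through types $(a,b)\to(y,b)\to(y,z)$ to $s$. All interior ports of the chains are new.

At the port of a state, let $J$ consist of the encoded configurations of $K$ with that state. These sets are matchings by Lemma 2. Define $J$ along the chains by property 2, which preserves matchings. The two chains of a rule give the same set at their common end, because $K$ is closed under the rule in both directions. Property 1 holds because $K$ contains the initial configuration. Property 3 follows from Lemma 2 and the connectedness of $K$. □

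Take two copies of this graph and identify their ports $\omega$. Both copies use the same main variables. Add one *link variable* $x_g$ for each link $g$ of either copy, and let $d$ be the total number of variables. Let $\mathcal R$ be the bivariate pattern consisting of all univariate triples and the following ones.

- **(P1)** The triple $(g,v,\{v,v'\})$ for each left link $g$ from type $(v,w)$ to $(v',w)$, and $(g,w,\{w,w'\})$ for each right link $g$ from type $(v,w)$ to $(v,w')$.
- **(P2)** The triple $(g,g',\{v,w\})$ whenever the links $g$ and $g'$ meet a common port of type $(v,w)$.
- **(P3)** The triple $(g,y,\{y,z\})$ for the link $g$ that meets $s$ in the first copy, and $(g,z,\{y,z\})$ for the link $g$ that meets $s$ in the second copy.

The pattern $\mathcal R$ is computable from the iteration. The next two propositions determine when it is guaranteed.

**Proposition 1** *If the iteration halts, then $\mathcal R$ is not guaranteed.*

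*Proof* By Lemma 3, some item at $\omega$ is connected to the item at $s$ by a finite sequence of joins, say $n$ of them. Let $D$ bound the lengths of all paths in this sequence, and fix $0<\eta<1/(2n+2)$.

For a main index $v$, let $x_v$ be a vector of bits $x_v[L]$, indexed by the paths from $v$ that end in $y$ or $z$ and have length at most $D$. In particular, $x_y$ and $x_z$ are single bits. With probability $\eta$, let $f_v$ draw $x_v$ uniformly. Otherwise let it set

$$
\begin{cases}
x_v[vL]=x_{v'}[L]\ \text{ for every index } vL, \text{ where } L\text{ starts with }v', & \text{if } v\in U,\\
x_y=x_z, & \text{if } v=y,\\
x_z=1-x_y, & \text{if } v=z.
\end{cases}
$$

Let the link variables be binary with uniform conditionals. This defines a strictly positive model.

Suppose a selection realizes $\mathcal R$. By (P2), all $p^g$ with $g$ meeting a port $q$ of type $(v,w)$ have the same $(x_v,x_w)$-marginal $\mu_q$. Give an item $(L,R)$ at $q$ the score

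$$
\mu_q\{x_v[L]=x_w[R]\}.
$$

For a left link $g$, (P1) implies that $x_v[vL]=x_{v'}[L]$ with probability at least $1-\eta$ under $p^g$. The scores of two joined items are probabilities under this same $p^g$, so they differ by at most $\eta$. The same holds for right links.

By (P3), the item at $s$ has score at least $1-\eta$ in the first copy and at most $\eta$ in the second. Follow the sequence of joins in each copy. The chosen item at the common port $\omega$ then has score at least $1-(n+1)\eta>1/2$ and at most $(n+1)\eta<1/2$, a contradiction. □

For the converse we use recursive tree processes (Aldous and Bandyopadhyay 2005). We couple two such processes along a matching of their leaves.

**Proposition 2** *If the iteration does not halt, then every model has a strictly positive selection that realizes $\mathcal R$.*

*Proof* Fix a model, and let $\Delta_j$ be the set of pdfs on $\Omega_j$ with all entries at least $\delta$. This set is nonempty, compact and convex. Until the last step, fix an arbitrary $m_g\in\Delta_g$ for each link $g$.

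1. *The main distributions.* For each main index $v$, put

   $$
   p^v=f_v\prod_{j\ne v}m_j .
   $$

   By Brouwer's theorem, we can choose the pdfs $m_v\in\Delta_v$ of the main variables so that

   $$
   p^v_v=m_v\quad\text{for every main index }v. \tag{5}
   $$

   Let $\kappa^1=p^y_{\{y,z\}}$ and $\kappa^2=p^z_{\{y,z\}}$. Both have marginals $m_y$ and $m_z$, and entries at least $\delta^2$.

2. *Tree processes.* The paths from a main index $v$ form a rooted tree $\mathcal T_v$. A path ending in $U$ has $d-1$ children, its one-step extensions. All other paths are leaves. A node ending in $j$ will receive a value in $\Omega_j$.

   Cut the tree at a finite depth, and give its terminal nodes independent values with the corresponding pdfs $m_j$. Working toward the root, draw the value of each remaining node from its conditional $f_j$, given the values of its children. By (5), these laws are consistent as the depth grows. Kolmogorov's theorem therefore defines a *tree process* $X$ on $\mathcal T_v$.

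   The leaves of $\mathcal T_v$ have independent values, and the root $X_v$ has pdf $m_v$. If $v\in U$, the subtrees rooted at the children of the root carry independent tree processes. Given all these subtrees, the root has conditional pdf $f_v$. In particular, the root and its children have joint pdf $p^v$.

3. *Coupling at a port.* Consider a port $q$ of type $(v,w)$ in copy $c\in\{1,2\}$. Construct arrays $\xi=(\xi_L)$ and $\zeta=(\zeta_R)$, indexed by the leaves of $\mathcal T_v$ ending in $y$ and the leaves of $\mathcal T_w$ ending in $z$, respectively. For $(L,R)\in J(q)$, give $(\xi_L,\zeta_R)$ the pdf $\kappa^c$. Give unmatched entries of $\xi$ the pdf $m_y$, and unmatched entries of $\zeta$ the pdf $m_z$. Make all these pairs and unmatched entries mutually independent. This is possible because $J(q)$ is a matching.

   The entries of $\xi$ are independent with pdf $m_y$, and those of $\zeta$ are independent with pdf $m_z$. Given $(\xi,\zeta)$, draw $X$ and $X'$ independently as follows. Draw $X$ from a regular conditional law of the tree process on $\mathcal T_v$, given that its $y$-leaves equal $\xi$. Draw $X'$ from a regular conditional law of the tree process on $\mathcal T_w$, given that its $z$-leaves equal $\zeta$. Each of $X$ and $X'$ is then a tree process. Let $\mu_q$ be the joint pdf of their roots $(X_v,X'_w)$.

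   At $s$, we have $\mu_s=\kappa^c$. Since the iteration does not halt, $J(\omega)$ is empty. Thus $\mu_\omega=m_am_b$ in both copies, and $\mu_\omega$ is well defined.

   If $v\in U$, then $X$ and $X'$ are conditionally independent given $\xi$, which is part of the non-root values of $X$. Hence $X_v$ still has conditional pdf $f_v\ge\delta$, given $X'$ and the rest of $X$. The symmetric statement holds if $w\in U$. One of these cases applies at every port other than $s$, so $\mu_q\ge\delta^2$ at every port.

4. *The link distributions.* Let $g$ be a left link from $q$, of type $(v,w)$, to $q'$, of type $(v',w)$. In the coupling at $q$, taken in the copy containing $g$, let $\nu^g$ be the pdf of

   $$
   (X_v,\;X_{vv'},\;X'_w),
   $$

   regarded as a pdf of $(x_v,x_{v'},x_w)$. Its $\{v,w\}$-marginal is $\mu_q$. By step 2, its $\{v,v'\}$-marginal is $p^v_{\{v,v'\}}$. We claim that its $\{v',w\}$-marginal is $\mu_{q'}$.

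   Let $\xi'$ be the part of $\xi$ in the subtree rooted at $vv'$, and identify this subtree with $\mathcal T_{v'}$. The subtrees at the children of the root are independent. Therefore the conditional law of this subtree given $\xi$ depends only on $\xi'$, and it is the conditional law of the tree process on $\mathcal T_{v'}$ given its $y$-leaves. When the other entries of $\xi$ are discarded, their partners in $\zeta$ become independent unmatched entries. By property 2 of Lemma 3, the remaining matched pairs are exactly $J(q')$. So $(\xi',\zeta)$ has the law prescribed at $q'$, and the subtree together with $X'$ has the law of the coupling at $q'$. This proves the claim.

   Step 3 now gives $\nu^g\ge\delta^3$. Put

   $$
   p^g=f_g\;\nu^g\prod_{j\notin\{g,v,v',w\}}m_j\;\in\mathcal C_g ,
   $$

   and treat right links symmetrically. The selection so obtained satisfies (P1), (P2) and (P3), and all its entries are at least $\delta^d$. It also satisfies $p^k_j=m_j$ for all $k$ and $j$, except possibly when $k=j$ is a link.

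5. *Univariate consistency.* For $m=(m_g)\in\prod_g\Delta_g$, let $\Sigma(m)$ be the set of selections with entries at least $\delta^d$ that satisfy (P1)–(P3), have common univariate marginals for the main variables, and have $p^k_g=m_g$ for every link $g$ and every $k\ne g$. Steps 1–4 show that $\Sigma(m)$ is nonempty. Its defining conditions are linear equations and weak linear inequalities, jointly in $m$ and the selection. Thus

   $$
   m\longmapsto\{(p^g_g)_g:(p^k)\in\Sigma(m)\}
   $$

   has a closed graph and nonempty compact convex values. By (1), these values lie in $\prod_g\Delta_g$. Kakutani's (1941) theorem gives an $m$ and a selection in $\Sigma(m)$ with $p^g_g=m_g$ for every link $g$. This selection realizes $\mathcal R$. □

**Theorem 4** *No algorithm decides, given $d$ and a bivariate pattern on $d$ variables, whether the pattern is guaranteed.*

*Proof* By Propositions 1 and 2, $\mathcal R$ is guaranteed exactly when the iteration does not halt. Apply Lemma 1. □

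**Corollary 2** *There is no computable function $\phi$ such that every bivariate pattern on $d$ variables that is not guaranteed fails in some model with $\max_jn_j\le\phi(d)$.*

*Proof* For fixed $n_1,\dots,n_d$, the statement that every model has a realizing selection is a first-order sentence about the real numbers. It is therefore decidable (Tarski 1951). A computable bound would reduce the question in Theorem 4 to finitely many such sentences. □

## 5 Conclusions

The commonality found by Kuo and Wang is maximal in a strong sense: no method can guarantee an additional shared marginal while keeping the circular ones. It is not unique, and it does not maximize the number of distributions that agree. The guaranteed patterns with an exact balance of parameters correspond to coherent systems of orders, and the nested one has the largest possible agreement on every set of variables. Each is a limit of pseudo-Gibbs samplers with Markov scans. We make no claim about the mixing times of these scans, which use very small transition probabilities.

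Beyond the balanced patterns, conditional specification differs sharply from marginal specification. Acyclicity settles the extension problem for marginals, whereas no effective criterion describes the agreements that incompatible conditionals always permit. The difficulty begins immediately after univariate consistency, with bivariate marginals. Theorem 4 needs both an unbounded number of variables and unrestricted numbers of categories. For binary variables the question is decidable, and we do not know its complexity.
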